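# Capture Exponents for Multiplayer Reach-Avoid Games With a Fixed Pursuit Team and Many Evaders

Claude

*Autonomous unpublished manuscript*

**Abstract—**This work considers a planar reach-avoid game in a convex domain, where a fixed number of pursuers face $N$ cooperating evaders with speed ratio $\alpha\in(0,1)$. Capture requires coincidence, and a pursuer may capture repeatedly. The evaders start in a fixed compact subset of the interior of the pursuit winning region, away from the pursuers. For large $N$, the number of captures that can be guaranteed is shown to lie between $N^{1/(2+Cf(\alpha))}$ and $N^{1/(2+cf(\alpha))}$, where
$$f(\alpha)=\frac{\alpha^{2/3}}{1-\alpha}\log\frac{2}{1-\alpha}$$
and $c,C>0$ are absolute constants. It is also at most $N^{(1-\alpha)/2+o(1)}$. Thus the square-root law for passive targets fails at every positive evader speed, and the order of the deviation in the exponent is determined for all $\alpha\in(0,1)$. In the unbounded plane, a fixed team needs stretched exponential time to capture all evaders starting in a fixed compact set away from it. The exact exponent is not determined.

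**Index Terms—**Reach-avoid games; Successive pursuit; Cooperative evasion; Scaling laws; Differential games

## I. Introduction

This paper studies how many evaders a small pursuit team can intercept when it is heavily outnumbered. The setting is the multiplayer reach-avoid (RA) game of Yan, Shi and Zhong [1]. Evaders try to cross a target line in a convex domain, and faster pursuers try to capture them first. The central quantity is the largest number of captures that can be guaranteed against every behavior of the evasion team.

In [1], Isaacs' geometric method [2] yields the barrier of each pursuit coalition against one evader, and an integer program matches coalitions with evaders. Related decompositions appear in [3]–[6]. A matching uses each pursuer once, so it never certifies more captures than there are pursuers. A pursuer which has completed its task can, however, take another. The receding horizon strategy of [5] permits this, but its approximation guarantees concern the individual matchings.

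Successive pursuit has been analyzed mainly for few evaders or under restrictions. Breakwell and Hagedorn [7] treat point capture of two evaders. Bajaj, Garcia and Bopardikar [8] allow many cooperating evaders which all move in one direction. Agasti *et al.* [9] consider equal speeds and a positive capture radius. They describe target guarding against arbitrarily many evaders, with no prescribed capture order, as largely unexplored.

For targets which do not react, the growth rate is known. A path of bounded length can visit on the order of $\sqrt N$ out of $N$ evenly spread points [10], [11], and square-root laws also govern boundary guarding against translating or radially moving targets [12], [13]. To the best of the author's knowledge, it has not been known whether optimal evasion changes this exponent. This paper shows that it does, and by how much.

The contributions are as follows. First, for every fixed team and all large $N$, under Assumptions 1 and 2 below, the value $V$ of the game satisfies
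$$c f(\alpha)\le \frac{\log N}{\log V}-2\le C f(\alpha).$$
Slow evaders therefore lower the exponent $1/2$ by an amount of order $\alpha^{2/3}$. As $\alpha\to1$, the exponent has order $(1-\alpha)/\log\frac1{1-\alpha}$. The constants do not depend on the team size, the domain or the initial positions. Second, the explicit bound $V\le N^{(1-\alpha)/2+o(1)}$ is obtained. Third, the same exponents bound the logarithm of the time needed to capture all evaders in the plane.

Several classical ideas enter the proofs: parallel pursuit [14], the method of conditional expectations [15], Jones' flatness estimate for Lipschitz curves [16], and the John–Nirenberg iteration [17]. Treating different pursuers on widely separated scales is in the spirit of Chernous'ko's construction for a faster evader [18].

Section II formulates the game, and Section III collects the tools. Sections IV and V construct pursuit and evasion strategies for the case of one pursuer. Section VI treats general teams and proves the main theorem. Section VII concludes the paper.

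## II. Problem Statement

### A. Multiplayer Reach-Avoid Games

A segment $\mathcal T$ splits a compact convex set $\Omega\subset\mathbb R^2$ into a closed target region $\Omega_{\rm tar}\supset\mathcal T$ and a play region $\Omega_{\rm play}$, both with nonempty interior. Pursuers $P_1,\dots,P_{N_p}$ and evaders $E_1,\dots,E_N$ move in $\Omega$ subject to
$$|\dot P_i|\le1,\qquad |\dot E_j|\le\alpha .$$
A player and its position share a symbol, and speeds below the maximum are allowed.

An evader leaves the game when it enters $\Omega_{\rm tar}$, or when it is captured by coinciding with a pursuer in $\Omega_{\rm play}$. The capturing pursuer stays in the game.

The pursuit winning region of the whole team against one evader, bounded by the barrier of [1], is
$$\mathcal W_P=\{x\in\Omega_{\rm play}: |x-z|>\alpha\min_i|P_i(0)-z|\ \text{ for all }z\in\mathcal T\}.$$

### B. Information Structure and Assumptions

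As in [1], the pursuit team uses non-anticipative strategies. The *value* $V$ is the largest number of captures that such a strategy guarantees against all evader controls.

The final evasion strategies below observe positions at finitely many instants and are open-loop in between. They therefore generate a well-defined play against any pursuit strategy.

**Assumption 1** (Speed Ratio and Team Size). The ratio $\alpha\in(0,1)$, the number $N_p\ge1$, the domain and the pursuers' initial positions are fixed as $N\to\infty$.

**Assumption 2** (Initial Deployment). The evaders start at arbitrary points of a fixed compact set $K\subset\mathcal W_P\cap\operatorname{int}\Omega$ which contains no $P_i(0)$.

Write $\eta=1-\alpha$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute in Sections III and IV and in the statements of the theorems and the corollary. Elsewhere they may depend on the fixed data, unless stated otherwise. Symbols introduced in a proof are local to it.

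## III. Preliminaries

### A. Straight Runs and Flows

Suppose an evader at distance $r$ from a pursuer runs at full speed in a fixed direction, within angle $\psi\le\pi/2$ of the initial vector $E-P$. Projection on that direction gives
$$|E(t)-P(t)|\ge r\cos\psi-\eta t. \tag{1}$$
Conversely, pure pursuit captures an evader at distance $r$ within time $r/\eta$.

Liouville's formula will also be used. If a bounded field $v$ is measurable in time and uniformly Lipschitz in space, then its flow is bi-Lipschitz. Its Jacobian equals $\exp\int\operatorname{div}v$ along almost every trajectory.

### B. Sampling

**Lemma 1** (Choice of Seeds). Give $n$ evaders independent random seeds. In each of $Q$ cases, let each evader have an event which depends only on its own seed. Suppose the events of case $q$ have probability at most $\theta_q$, where $\theta_q\ge\theta>0$. If $Qe^{-\theta n/3}<1$, the seeds can be fixed so that at most $2\theta_qn$ events occur in every case $q$.

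*Proof:* By Chernoff's bound, case $q$ is violated with probability at most $e^{-\theta_qn/3}$. Sum over $q$. ∎

### C. Flatness of Paths

Let $P:[0,1]\to\mathbb R^2$ be 1-Lipschitz, and let $0<b\le1$. For a half-open dyadic interval $I$, let $\omega(I)|I|$ be the maximal distance on $I$ between $P$ and the affine interpolant of its endpoint values. Call $I$ *rough* if $\omega(I)>b$, and *flat* otherwise. The next lemma is a standard consequence of the ideas in [16], [17].

**Lemma 2** (Few Rough Scales). The points lying in at least $M$ rough intervals have measure at most $2e^{-cb^2M}$.

*Proof:* Let $\Delta_J$ be half the difference of the mean velocities on the two halves of $J$. Haar orthogonality gives $\sum_{J\subset I_0}|\Delta_J|^2|J|\le|I_0|$ for each dyadic $I_0$. Integrating the Haar series gives
$$\omega(I)\le\sum_{l\ge0}2^{-l}\max_{J\subset I,\ |J|=2^{-l}|I|}|\Delta_J|.$$
By the Cauchy–Schwarz inequality with weights $2^{-l/2}$,
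$$\sum_{I\subset I_0}\omega(I)^2|I|\le\Big(\sum_{l\ge0}2^{-l/2}\Big)^2|I_0|\le12|I_0|.$$
Hence the points lying in at least $M_0=\lceil24/b^2\rceil$ rough subintervals fill at most half of $I_0$. They form a disjoint union of rough intervals of the $M_0$-th generation. Repeating the argument in both halves of each such interval gives the bound $2^{-\lfloor M/M_0\rfloor}$. ∎

## IV. One Pursuer Versus Many Evaders

### A. Problem Formulation

In this section the players move in the whole plane. The pursuer *meets* an evader when their positions coincide. An evader which has left the game is regarded as stationary.

**Definition 1** (Attainable Exponent). A number $\gamma$ is *attainable* if there exist $\Theta,\mu>0$ with the following property. For all $n\ge1$ and $r>0$, a pursuer with $n$ evaders within distance $r$ can meet at least $\mu n^\gamma$ of them within time $\Theta r$.

### B. General Speed Ratios

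**Lemma 3** (Contraction). Let $n$ evaders be within distance $r$ of the pursuer, and let $0<\varepsilon\le1/2$. Within time $Cr/\eta$, the pursuer can have at least $\varepsilon^{C/\eta}n$ of them within distance $\varepsilon r$.

*Proof:* Put $\omega=\sqrt{\eta/3}$. The pursuer tracks the evaders in a sector with apex at itself, radius $\varrho$, axis $u$ and half-angle $\omega$. Initially $\varrho=r$, and some sector holds a fraction at least $c\sqrt\eta\ge2^{-C/\eta}$.

Let the pursuer move the distance $\varrho/4$ along $u$. Suppose the new relative position $x$ of a tracked evader makes the angle $\phi\in[0,\pi]$ with $u$. Put $\psi=(\phi-\omega)_+$. Projection on the direction of $x$ gives
$$\frac{|x|}{\varrho}\le(\cos\psi)_+-\frac{\cos\phi}4+\frac\alpha4\le1-\frac\eta8-\frac{1-\cos\psi}8 .$$
The second step uses $1-(\cos\psi)_+\ge\frac12(1-\cos\psi)$ and $1-\cos\phi\le\frac32(1-\cos\psi)+\frac32\omega^2$.

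Classify the tracked evaders into sectors whose axes make the angles $2i\omega$ with $u$, where $i\in\mathbb Z$. Those in sector $i$ have $\psi\ge2(|i|-1)\omega$, and so
$$|x|\le\varrho_i:=\varrho e^{-c(1+i^2)\eta}.$$
For small $c$, every occupied sector has $\varrho_i\ge\varrho/2$. Some sector holds a fraction at least $2^{-|i|}/3\ge(\varrho_i/\varrho)^{C/\eta}$, and the pursuer tracks it next.

This step takes time $\varrho/4\le C(\varrho-\varrho_i)/\eta$. Stop when $\varrho\le\varepsilon r$. Both estimates telescope. ∎

**Theorem 1** (Pursuit at Any Speed Ratio). For every $\alpha\in(0,1)$, the exponent $c\eta/\log(2/\eta)$ is attainable.

*Proof:* With $C\ge1$ from Lemma 3, put $A=2C$, $\varepsilon=\eta/(8A)$ and $M=\lceil2\varepsilon^{-C/\eta}\rceil$. We show by induction that, out of $M^j$ evaders within distance $r$, the pursuer meets $2^j$ within time $Ar/\eta$. Pure pursuit settles $j=0$.

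For $j\ge1$, Lemma 3 brings two disjoint sets of $M^{j-1}$ evaders within distance $\varepsilon r$, in time $Ar/(2\eta)$. Applying the induction hypothesis to the first set takes time at most $r/8$. The second set is then within distance $3r/8$, and takes time at most $3Ar/(8\eta)$. The total is at most $Ar/\eta$.

Hence $\log2/\log M$ is attainable, with $\mu=1/2$. ∎

### C. Slow Evaders

Against slow evaders, the pursuer follows a curve with fluctuations on many scales. It commits to each fluctuation only shortly before reaching it.

**Theorem 2** (Pursuit of Slow Evaders). For all sufficiently small $\alpha$, the exponent $1/2-C\alpha^{2/3}$ is attainable.

*Proof:* Let $R=3\cdot48^4$. Absolute constants $A$, $c_0$ and $C_1$ will be chosen in this order. Put
$$m=\lfloor(c_0/\alpha)^{2/3}\rfloor,\quad\delta=2^{-m},\quad\Theta=A\sqrt m,\quad\gamma=\tfrac12-\tfrac{C_1}m,\quad\mu=\delta^5 .$$
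For small $\alpha$, the integer $m$ is large and $\gamma\ge1/4$.

We verify Definition 1 by induction on $n$. For $n\le\delta^{-5}$, one meeting suffices. Otherwise rescale to $r=1$ and put the pursuer at the origin. It stops once it has met $\mu n^\gamma$ evaders. Until then, it has met fewer than $\sqrt n\le n\delta^2/1000$.

*Step 1: An auxiliary random curve.* Let $\tau_j=2^{-j}$, and let $\xi_*$ be uniform in the disc of radius 3. Let $\zeta$ and all $\xi_{j,i}$ have the planar density $\chi(z)=\frac3\pi(1-|z|)_+$. All these variables are independent. Define
$$\Gamma(t)=\xi_*+\sum_{j=0}^m\sum_{i=0}^{2^j}(\tau_j-|t-i\tau_j|)_+\,\xi_{j,i},\qquad0\le t\le1 .$$
Since $\mathbb E\int|\Gamma'|^2\le2(m+1)$, the expected length of $\Gamma$ is at most $2\sqrt m$. Since $|\Gamma(t)+\delta\zeta-\xi_*|\le2$, the density of $\Gamma(t)+\delta\zeta$ equals $1/(9\pi)$ on the unit disc.

At stage $t\in\{\delta,2\delta,\dots,1\}$, the *fixed* variables are $\xi_*$ and those $\xi_{j,i}$ with $(i-2)\tau_j\le t$. They determine $\Gamma$ on $[0,t]$.

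Let $S=\delta\mathbb Z\cap(1/2,1]$. For $t'\in S$ with $t'\ge t$, write $D=t'-t+\delta$. Let $p_{t,t'}$ be the conditional density of $\Gamma(t')+\delta\zeta$ given the fixed variables.

An unfixed variable which affects $\Gamma(t')$ has $\tau_j<D$. Hence $p_{t,t'}$ is supported in the disc $B_{t,t'}$ of radius $2D$ about the fixed part of $\Gamma(t')$. The center of this disc is within $\min\{4,2(m+1)D\}$ of $\Gamma(t)$. Moreover,
$$p_{t,t'}\le CD^{-2},\qquad\operatorname{Lip}(p_{t,t'})\le CD^{-3}. \tag{2}$$
Indeed, some unfixed variable with density $\chi$ has a coefficient at least $D/16$. If $D<8\delta$, take $\zeta$. Otherwise take $\xi_{j,i}$ with $\tau_j\in(D/8,D/4]$ and $i\tau_j$ nearest to $t'$.

*Step 2: Raids and visits.* Suppose the pursuer has $n'<n$ designated unmet evaders within distance $3D$. A *raid* applies the induction hypothesis to them and returns to its starting point. With waiting if necessary, it lasts exactly $6\Theta D$.

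Call $B_{t,t'}$ *dense* if it contains more than $RnD^2$ of the $n$ evaders. This forces $D<R^{-1/2}$. In a *visit* to a dense disc, the pursuer goes from $\Gamma(t)$ to the center, makes raids, and returns. It makes the least positive number of raids whose total duration is at least that of the round trip.

A visit lasts at most $CAmD$, which is at most $D/\alpha$ for small $c_0$. So the evaders initially in the disc stay within $3D$ of its center. Each raid can therefore use $\lfloor RnD^2/2\rfloor$ unmet evaders, and it meets at least
$$\mu(RnD^2/3)^\gamma\ge48D\,\mu n^\gamma$$
new ones. Raids occupy at least half of every visit. Thus the goal is reached once the completed visits have lasted $\Theta/4$ in total. A single visit lasts at most $16+6\Theta R^{-1/2}\le\Theta/8$. Consequently, visits use at most $3\Theta/8$ of the time.

*Step 3: The strategy.* Let $Y_{t'}=n^{-1}\sum_{j=1}^np_{t,t'}(E_j)$, evaluated at the current stage and positions until it is frozen below. Put
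$$\Phi=\frac1{|S|}\sum_{t'\in S}Y_{t'}-\frac{\mathbb E[\operatorname{length}\Gamma\mid\text{fixed variables}]}{200\sqrt m}.$$
Whenever variables become fixed, the pursuer chooses their values to maximize $\Phi$. Random values would preserve the mean of $\Phi$, so this choice does not decrease it.

At time zero, the pursuer fixes the variables of stage $\delta$. Then $\Phi\ge1/(9\pi)-1/100>1/40$. For $t=\delta,\dots,1$, it does the following.

1. Move along $\Gamma$ to $\Gamma(t)$. For $t=\delta$, move straight there.
2. While some $B_{t,t'}$ is dense, visit one.
3. If $t\in S$, freeze $Y_t$. If $t<1$, fix the variables of stage $t+\delta$.
4. If $t\in S$ and $Y_t\ge1/160$, raid $\lfloor n\delta^2/200\rfloor$ unmet evaders of $B_{t,t}$. Do this only on the first $J=\lceil c/(R\delta)\rceil$ such occasions, where $c$ is small.

Item 4 is feasible because $p_{t,t}\le\delta^{-2}$, so that $B_{t,t}$ contains at least $n\delta^2/160$ evaders. These raids take time at most $6\Theta\delta J\le\Theta/8$.

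*Step 4: The potential stays positive.* No disc is dense at item 3. Each new density is supported in the corresponding old disc, and its parameter $D$ is at least half the old one. Hence, just after variables are fixed, each $p_{t,t'}$ is positive at no more than $4RnD^2$ evaders. This also holds at time zero, when $D>1/2$. By (2), every $Y_{t'}$, frozen or not, is at most $CR$ at these instants.

Let $\Delta$ be the time from such an instant to the next execution of item 3. Only the evaders just counted can reduce $Y_{t'}$. By (2), they reduce it by at most $CR\alpha\Delta/D$. Averaging over $t'$, the potential falls by at most $CR\alpha m\Delta$.

Up to time $\Theta$, the total fall is at most $CRAc_0$. This is at most $1/80$ for small $c_0$. Thus $\Phi\ge1/80$ at each execution of item 3.

Since $Y_{t'}\le CR$, the conditional expected length stays below $CR\sqrt m$. So item 1 uses total time at most $5+CR\sqrt m$, which is at most $\Theta/4$ for large $A$. The three time allowances sum to $3\Theta/4$. Hence the strategy ends before time $\Theta$.

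*Step 5: Counting.* Suppose all stages are completed. The frozen values have average at least $1/80$ and are at most $CR$. So all $J$ raids of item 4 took place. They met at least
$$J\mu(n\delta^2/400)^\gamma\ge\frac{c}{20R}\,\delta^{2\gamma-1}\mu n^\gamma=\frac{c\,4^{C_1}}{20R}\,\mu n^\gamma$$
distinct evaders. A large $C_1$ completes the induction. ∎

## V. One Evader Versus One Pursuit Path

### A. Evasion Rounds

The building block for evasion is a randomized rule for one evader. It is tested against a path which is fixed in advance and revealed over time. Adaptive pursuers are treated in Section VI.

**Definition 2** (Round). A *round* has parameters $T\ge1$ and $8\le\Lambda\le1/\rho$. To each piecewise linear 1-Lipschitz path $P$ on $[0,T]$, it assigns non-anticipatively a finite list of *exit times* $t_1<\dots<t_G\le T$. It also gives a randomized non-anticipative motion for any evader starting at distance at least 1 from $P(0)$.

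The evader exits at one of the $t_i$, and surely keeps distance at least $\rho$ from $P$ until then. It *succeeds* if it exits at $t_G$ at distance at least $\Lambda$. Otherwise it *fails*.

For $0<\gamma\le1$, the round is a *$\gamma$-round* if every path admits numbers $\theta_i>0$ with two properties. For every starting point, the probability of failure at $t_i$ is at most $\theta_i$. Moreover,
$$\sum_i\theta_i^\gamma\le\frac\lambda{20},\qquad\lambda:=\frac{\log(\Lambda/4)}{\log(4/\rho)}\in(0,1]. \tag{3}$$

Let $(r,\phi)$ be polar coordinates about $P(s)$, with unit vectors $e$ and $e^\perp$. Consider a non-anticipative field $v$ with $|v|\le\alpha$ and $\operatorname{div}v\ge c/r$. Assume that it is measurable in time, and uniformly Lipschitz in space on each region $r\ge r_0>0$.

Given $\varepsilon>0$ and $\delta=2^{-m}$, the *flow round* has $T=\lceil\delta^{-\varepsilon}\rceil$, $\rho=2\delta$ and $\Lambda=8$. Until time $1/4$, the evader uses a constant velocity chosen uniformly in the disc of radius $\alpha$. Afterwards it follows $v$. The exit times are the multiples of $\delta$ in $[1/4,T]$. The evader exits at the first of these with $r\le4\delta$, and otherwise at $T$.

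**Lemma 4** (Flow Criterion). Let $J(t)$ be a lower bound for $\int_{1/4}^t\operatorname{div}v$ along the trajectories which exit at $t$ with $r\le4\delta$. Suppose that, for some $\varepsilon'>0$ and uniformly in $P$,
$$\sum_t\big(\delta^2e^{-J(t)}\big)^\gamma\le C\delta^{\varepsilon'}. \tag{4}$$
Then the flow round is a $\gamma$-round for small $\delta$.

*Proof:* Up to time $1/4$ we have $r\ge1/2$. Between exit times, $r$ falls by at most $2\delta$. So $r\ge\rho$ until the exit.

At time $1/4$, the evader's position has density at most $C$. By Liouville's formula, the probability of exiting at $t$ with $r\le4\delta$ is at most $C\delta^2e^{-J(t)}$.

Any other failure has $r(T)<8$, and hence $r(s)\le8+2(T-s)$. Its divergence integral is at least $c\log(T/4)$, so its probability is at most $CT^{-c}$. The left side of (3) therefore decays as a power of $\delta$, whereas $\lambda$ has order $1/\log(1/\delta)$. ∎

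### B. Expanding Flows

In the first flow, an evader ahead of the pursuer reflects the pursuer's velocity in the line of sight.

**Theorem 3** (Reflection Flow). A $\gamma$-round exists for every $\gamma\in(\eta/2,1]$.

*Proof:* Let $u=\dot P$ and $\alpha'=\alpha-\varepsilon>0$. Set
$$v=\alpha'\big(2(u\cdot e)_+e-u\big)+\varepsilon e .$$
The vector in parentheses has norm $|u|$, so $|v|\le\alpha$. Direct computation gives
$$\operatorname{div}v=\frac{2\alpha'(u\cdot e)_++\varepsilon}{r},\qquad\dot r=\alpha'|u\cdot e|-u\cdot e+\varepsilon\ge-(1-\alpha')(u\cdot e)_+ .$$
Thus $\operatorname{div}v\ge-a\dot r/r$ with $a=2\alpha'/(1-\alpha')$, and we may take $J(t)=a\log(1/(8\delta))$.

The sum in (4) is at most $C\delta^{2\gamma/(1-\alpha')-1-\varepsilon}$. This exponent is positive for small $\varepsilon$. ∎

The second flow predicts the pursuer's direction from its past and clears a narrow cone around the prediction.

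**Theorem 4** (Prediction Flow). For every $\alpha\in(0,1)$, a $\gamma$-round exists with $\gamma=1/2-c\alpha^{2/3}$.

*Proof:* Put $b=\alpha^{1/3}$. At time $s$, for each $\ell\in2^{\mathbb Z}$, let $\tau_\ell$ be the least $\tau\in[0,s]$ with $|P(s)-P(s-\tau)|=\ell$. Let $\phi_\ell$ be the direction of this displacement, and put
$$\beta_\ell=\min\{\pi/2,\ 200b\tau_\ell/\ell\}.$$
Let the $2\pi$-periodic function $g_\ell$ rise linearly from $-1$ to $1$ on $[\phi_\ell-\beta_\ell,\phi_\ell+\beta_\ell]$, and fall linearly on the complementary arc. If $\tau_\ell$ does not exist, put $g_\ell=0$.

Define $g(r,\phi)$ by linear interpolation in $r$ between consecutive values of $\ell$. Set $v=\frac\alpha2(e+ge^\perp)$. Then $|v|\le\alpha$, and the Lipschitz condition holds because $\tau_\ell\ge\ell$. Since $\partial_\phi g\ge-2/\pi$,
$$\operatorname{div}v=\frac{\alpha}{2r}(1+\partial_\phi g)\ge\frac\alpha{6r}. \tag{5}$$

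Consider a trajectory exiting at $t$ with $r\le4\delta$. For small $\delta$, this requires $t\ge3/8$. Suppose $t$ lies in the right half of a flat dyadic interval of length $h\in[4\delta/b,1]$. Let $w$ be the mean velocity of $P$ on that interval. For $s\in[t-h/8,t-h/16]$,
$$|E(s)-P(s)-(t-s)w|\le\alpha h/8+4\delta+2bh\le4bh. \tag{6}$$
We claim that $\operatorname{div}v\ge\alpha/(780bh)$ at these times.

If $|w|\le1000b$, then $r\le129bh$, and (5) gives the claim.

If $|w|>1000b$, then (6) gives $|w|h/18\le r\le|w|h/7$. Both values of $\ell$ used in the interpolation lie in $[|w|h/36,|w|h/3]$. By flatness,
$$|P(s)-P(s-\tau)-\tau w|\le2bh\qquad(0\le\tau\le3h/8).$$
Hence $\tau_\ell$ exists in this range, and $|w|\tau_\ell/\ell\in[0.92,1.08]$. It follows that
$$184b/|w|\le\beta_\ell\le216b/|w|.$$
The directions $\phi_\ell$ and $\phi$ make acute angles with $w$, whose sines are at most $72b/|w|$ and $64b/|w|$. So $|\phi-\phi_\ell|<\beta_\ell$, and $\partial_\phi g\ge|w|/(216b)$. The equality in (5) now gives the claim.

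Each such interval therefore contributes at least $\alpha/(12480b)=b^2/12480$ to the divergence integral. The time windows for different $h$ do not overlap.

There are $M=m-O(1)$ admissible lengths $h$. Choose $t$ uniformly in $\delta\mathbb Z\cap[0,T)$. By Hoeffding's inequality for its binary digits, $t$ lies in a right half for at least $M/4$ lengths, except with probability $e^{-M/8}$. By Lemma 2 on each unit interval, at most $M/8$ of its intervals are rough, except with probability $2e^{-cb^2M}$.

Outside these exceptions we may take $J(t)=cb^2M$, and elsewhere $J(t)=0$. In both places $c$ is absolute. So for $\gamma\ge1/4$ the sum in (4) is at most $C\delta^{2\gamma-1+c_1b^2-\varepsilon}$, with an absolute $c_1\in(0,1]$. Take $\varepsilon=c_1b^2/4$ and $\gamma=1/2-\varepsilon$. ∎

**Remark 1.** An angular uncertainty $b$ costs the pursuer a relative length $b^2$ per scale. It limits the evaders' dilution to $\alpha/b$ per scale. Theorems 2 and 4 both balance these quantities, which explains the power $2/3$.

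### C. Fast Evaders

For $\alpha$ near 1, the evaders can also force the pursuer to choose between those close to it and all the others. This produces the logarithmic factor.

**Theorem 5** (Dodging and Separation). For all sufficiently small $\eta$, a $\gamma$-round exists with $\gamma=C\eta/\log(1/\eta)$.

*Proof:* All asymptotic notation refers to $\eta\to0$. Put
$$R=\eta^{-1/20},\quad a=\frac1{1000\eta},\quad H=\eta^{-1/2},\quad H'=\eta^{-2/5},\quad\beta=\frac{\pi}{\lceil\eta^{-1/3}\rceil}.$$
The evader maintains a lower bound $s$ on its distance from $P$. Initially $s=1$.

*Step 1: Dodges.* A *dodge* is a straight run of duration $100s$, at angle $\pm\sqrt\eta$ from $E-P$, with a fresh fair random sign. By (1), the distance stays at least $s(1-101\eta)$.

Compare the two possible endpoints with the pursuer's final position, which does not depend on the sign. Both are ahead of it by at least $s(1-150\eta)$ along the initial line of sight. At least one has lateral offset $99s\sqrt\eta$ or more. That endpoint is at distance at least $s(1+4000\eta)$.

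After the dodge, multiply $s$ by $1+4000\eta$ if the actual distance permits, and by $1-101\eta$ otherwise. The conditional mean of the factor by which $s^{-a}$ changes is at most
$$\tfrac12e^{0.101}+\tfrac12e^{-4}+o(1)<0.57. \tag{7}$$

*Step 2: Cycles.* Time is divided into cycles of length $H$. A cycle starting with $s=s_0\in[2/R,R]$ has three parts.

1. Make $\lfloor H/(101s_0)\rfloor$ dodges.
2. Replace $s$ by $\min\{s-\sqrt\eta/50,R\}$. Make a straight run away from the pursuer until time $H'$ remains.
3. Call the evader *inner* if $s<2/R$, and *outer* otherwise. Make a straight run in a direction $i\beta$ within $\beta$ of $E-P$. The integer $i$ is odd for an inner evader and even for an outer one.

During a cycle, $s$ changes by a factor $1+o(1)$, so $s\ge1/R$. Part 1 lasts $(100/101+o(1))H$. By (1), parts 2 and 3 reduce the guaranteed distance by at most $\sqrt\eta/100+o(\sqrt\eta)$. Thus the updated $s$ is a valid lower bound for the rest of the cycle.

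By (7), the dodges multiply the mean of $s^{-a}$ by at most $e^{-H/(200s_0)}$. The subtraction multiplies it by at most $e^{H/(40000s_0)}$. After part 2, therefore,
$$\mathbb E[s^{-a}\mid\text{earlier cycles}]\le\tfrac12s_0^{-a}+R^{-a}. \tag{8}$$

*Step 3: Separation.* The possible displacements in part 3 are $z_i=\alpha H'(\cos i\beta,\sin i\beta)$. Distinct ones are more than $6R$ apart. Let $z$ be the pursuer's displacement in that part.

An evader using $z_i$ with $|z-z_i|>3R$ finishes at distance at least $R$. This follows from the triangle inequality if it began part 3 within distance $2R$, and from (1) otherwise.

End the round after a cycle in which $z$ is within $3R$ of some $z_i$ with $i$ odd. All outer evaders then finish at distance at least $R$. In any other cycle, all inner evaders finish at distance at least $R$, and they reset $s$ to $R$. Thus the next cycle again starts with $s\in[2/R,R]$. End the round at the latest after $\lceil a\log_2R\rceil$ cycles.

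There is one exit time, and it depends only on the path. Take $\rho=1/R$ and $\Lambda=\sqrt R$. Resetting only increases $s$, so (8) gives $\mathbb Es^{-a}\le2^{-j}+2R^{-a}$ after part 2 of cycle $j$.

If the round ends by the first rule, only an inner evader can fail. By Markov's inequality, this has probability at most $(2/R)^a$. If it ends by the time limit, failure requires $s<\sqrt R$, which has probability at most $3R^{-a/2}$. So $\theta_1=3R^{-a/2}$ serves in both cases.

Since $\lambda\to1/2$, condition (3) holds for $\gamma=11/(a\log R)$. ∎

## VI. General Pursuit Teams Versus Many Evaders

### A. Escape From a Pursuit Team

The next lemma turns a round against one fixed path into a deterministic strategy against any fixed number of adaptive pursuers. The exponent is preserved.

**Lemma 5** (Escape). Suppose a $\gamma$-round exists. Put $\kappa=1/\log(4/\rho)$ and $L=\log N$. For every $k\ge0$, there is $C_k$ such that the following holds for large $N$.

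Let $n\le N$ evaders in the plane be at distance at least $d>0$ from each of $k$ pursuers, and let $D\ge d$. Then the evaders have a strategy which, within time $L^{C_k}D$, releases all but
$$L^{C_k}n^\gamma(D/d)^\kappa$$
of them. An evader is *released* at an instant when it is uncaptured and at distance at least $D$ from all $k$ pursuers. The release times may differ.

*Proof:* We use induction on $k$. The case $k=0$ is trivial. Let $\sigma=L^{-B}$, with $B$ large, and rescale so that $D=\sigma$.

An *$r$-group* is a set of evaders which, at a common instant, are at distance at least $r$ from $P_1$ and at least $\sigma r$ from $P_2,\dots,P_k$. If it has $n'$ members, its *weight* is $(n')^\gamma r^{-\kappa}$. The initial set is a $d$-group.

A group with $r\ge1$ is released. Any other group with $n'<\sigma^{-4}$ is given up. Each remaining group plays as follows, in units where $r=1$ and the starting time is zero.

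*Step 1: Playing against $P_1$.* Each member moves for time $\rho/16$ with a constant velocity chosen uniformly in the disc of radius $\alpha$. It keeps the resulting offset from a nominal position. The nominal position is stationary during this time. Afterwards it follows the round, scaled by $1/2$, against a surrogate for $P_1$.

The surrogate starts at the current position of $P_1$ and rests for a short time $h$. On each later interval of length $h$, it uses the mean velocity of $P_1$ on the preceding interval, rounded to a finite $h$-net of the unit disc. For a small constant $h$, it stays within $\rho/16$ of $P_1$. There are only finitely many surrogate paths.

Thus each member stays at least $\rho/4$ from $P_1$ until it exits. A successful member finishes at least $\Lambda/4$ from $P_1$.

*Step 2: The other pursuers.* A member is *diverted* from this motion if it is within $4\sigma^2$ of another pursuer at a multiple of $\sigma^2$. It is also diverted if it is within $\Lambda\sigma$ of another pursuer when it exits. Up to its diversion or exit, it stays at least $2\sigma^2$ from these pursuers.

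A *scenario* specifies the surrogate path. It also specifies a grid point of mesh $\sigma^2$ nearest to each other pursuer at each multiple of $\sigma^2$. There are at most $\exp(C\sigma^{-2})$ scenarios.

Fix a scenario. A diversion requires the prescribed motion to come within $5\sigma^2$ of a current grid point at a time $j\sigma^2\ge\sigma/4$, or within $2\Lambda\sigma$ of one at an exit time. The offset is independent of the nominal motion, and its density at time $t$ is at most $C(1+t^{-2})$. So this event has probability at most
$$C\sigma^2+C\sum_{\sigma/4\le j\sigma^2\le T}\sigma^4\big(1+(j\sigma^2)^{-2}\big)\le C\sigma .$$
Since $n'\ge\sigma^{-4}$, Lemma 1 provides seeds which work in all scenarios at once. With these seeds, at most $C\sigma n'$ members are diverted, and at most $2\theta_in'$ fail at the $i$-th exit time. This holds whatever the pursuers do.

*Step 3: New groups.* Among the members not diverted, the successful ones form a $(\Lambda/4)$-group. Those failing at each exit time form a $(\rho/4)$-group. By (3), the total weight of these groups, relative to their parent, is at most
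$$e^{-\lambda}+2e\lambda/20\le1-\lambda/5 .$$

Put $s=\rho L^{-C_{k-1}}/64$. Members diverted at the same instant use the induction hypothesis against $P_2,\dots,P_k$, from distance $2\sigma^2$ to distance $2s$. This takes time at most $\rho/32$. Those which reach that distance wait until the next multiple of $s$. They stay at least $\rho/8$ from $P_1$ throughout.

These members form at most $C/s$ new $s$-groups, each of size at most $C\sigma n'$. Their total relative weight is at most $Cs^{-1-\kappa}\sigma^\gamma$. For large $B$ and $N$, this is at most $\lambda/10$.

There are at most $C\sigma^{-2}$ applications of the induction hypothesis. Together they lose at most $L^C(n')^\gamma$ evaders. The same bound covers a group which is given up.

*Step 4: Summation.* Return to the units with $D=\sigma$. The children of a group have at most $1-\lambda/10$ times its weight. So all groups together have weight at most $(10/\lambda)n^\gamma d^{-\kappa}$. A group with losses has $r<1$, and hence $(n')^\gamma$ is at most its weight. The total loss is at most $L^Cn^\gamma(D/d)^\kappa$.

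Every child other than the successful one has at most half its parent's size. Along a line of descent, this happens at most $\log_2N$ times. In between, $r$ at least doubles in each round, and a round lasts at most $Cr$. So the procedure is finite and lasts at most $CL\le L^CD$. ∎

### B. Value of the Game

The main result can now be stated.

**Theorem 6** (Capture Exponent). There are absolute constants $c,C>0$ with the following property. Under Assumptions 1 and 2, for all sufficiently large $N$ and all initial evader positions in $K$,
$$N^{1/(2+Cf(\alpha))}\le V\le N^{1/(2+cf(\alpha))},\qquad f(\alpha)=\frac{\alpha^{2/3}}{1-\alpha}\log\frac2{1-\alpha}.$$
Moreover, $V\le N^{(1-\alpha)/2+o(1)}$, uniformly in these positions.

*Proof:* *Part (a): If $\gamma$ is attainable, then $V\ge cN^\gamma$.*

Projection on $\Omega$ does not increase speeds and preserves meetings with evaders. So the pursuers may be allowed to move in the plane.

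We first construct a virtual evader $F$ which tracks a fixed fraction of the real ones. Take a small $h>0$. Classify the initial positions by squares of side $h^2$, and retain the largest class. Let $F$ rest during $[0,h]$ at the initial position of one of its members.

At each time $jh$, classify the retained evaders by their displacement over the last step, again using squares of side $h^2$. Retain the largest class. During the next step, $F$ repeats the displacement of one of its members at constant velocity. Up to time $T_0=\operatorname{diam}\Omega/\eta$, at least $c(h)N$ evaders are retained, and they remain within $Ch$ of $F$.

Each pursuer uses parallel pursuit against $F$. Write $F(0)-P_i(0)=r_ie_i$ with $|e_i|=1$. Set $\dot P_i=\dot F+\nu_ie_i$, where $\nu_i\ge\eta$ makes the speed equal to 1. Some pursuer meets $F$ by time $T_0$. Until the first such meeting, $\int\nu_i\le r_i$ for all $i$.

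The set $Z_i=\{z:|z|\le\alpha|z+e_i|\}$ is a disc containing $0$, and $\dot F\in\nu_iZ_i$. By convexity, $F(t)-F(0)\in r_iZ_i$. Therefore
$$|F(t)-F(0)|\le\alpha\min_i|F(t)-P_i(0)|.$$
Since $K\subset\mathcal W_P$ is compact, $F$ stays at distance at least $r_*>0$ from $\mathcal T$, where $r_*$ does not depend on $h$.

The pursuer which meets $F$ has $c(h)N$ evaders within distance $Ch$. It now applies Definition 1. Choose $h$ with $(1+\Theta)Ch<r_*$. Then no retained evader reaches $\mathcal T$ before the pursuer finishes. At least $cN^\gamma$ evaders are captured.

*Part (b): If a $\gamma$-round exists, then $V\le L^CN^\gamma$.*

Choose $z_0\in\operatorname{int}\Omega_{\rm tar}$. The convex hull $K_0$ of $K\cup\{z_0\}$ is a compact subset of $\operatorname{int}\Omega$. Put $s=L^{-C_{N_p}-2}$ and $\sigma=s^3$.

A *cohort* is a set of evaders which, at a common instant, are at distance at least $s$ from all pursuers. Initially all evaders form a cohort. A cohort with fewer than $\sigma^{-2}$ members is given up. Any other cohort makes the following *attempt*.

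Each member moves for time $s/4$ with a constant velocity chosen uniformly in the disc of radius $\alpha$. It then follows the segment from its starting point to $z_0$ at full speed, translated by the resulting offset. This path ends in $\Omega_{\rm tar}$. The member is *interrupted* if it is within $4\sigma$ of a pursuer at a multiple of $\sigma$. Up to that moment, its distance from the pursuers is at least $2\sigma$.

Discretize the pursuers with mesh $\sigma$, as in Lemma 5. There are at most $\exp(C/\sigma)$ scenarios. No interruption occurs during the initial move, and afterwards the position has density at most $C/s^2$. So in each scenario, the probability of a possible interruption is at most $C\sigma/s^2\le1/4$. By Lemma 1, the seeds can be fixed so that at most half the cohort is interrupted.

Members interrupted together apply Lemma 5 with $d=2\sigma$ and $D=2s$. Those released wait until the next multiple of $s$. Evaders with the same restarting time and the same number of past attempts form a new cohort.

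The total number still playing at least halves with each attempt. So each evader makes $O(L)$ attempts, the total time is $O(L)$, and there are $O(L^2/s)$ cohorts. Each cohort applies Lemma 5 at most $C/\sigma$ times. The total loss is at most $L^CN^\gamma$.

Finally, an attempt and the subsequent escape increase an evader's distance from the convex set $K_0$ by at most $3L^{-2}$. All paths therefore stay within $O(1/L)$ of $K_0$, and so inside $\Omega$. An evader which enters $\Omega_{\rm tar}$ early is safe, and is merely simulated afterwards.

*Part (c): The exponents.*

Use Theorem 2 for small $\alpha$ and Theorem 1 otherwise. This gives an attainable $\gamma$ with $1/\gamma-2\le Cf(\alpha)$.

Use Theorem 5 for small $\eta$ and Theorem 4 otherwise. This gives a $\gamma$-round with $1/\gamma-2\ge cf(\alpha)$.

These two constants are absolute. Doubling $C$ and halving $c$ absorbs the remaining factors in parts (a) and (b) for large $N$. The last assertion follows from Theorem 3 and part (b). ∎

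**Remark 2.** For the ratio $\alpha=0.7$ used in the simulations of [1], every fixed team can be held to $N^{0.15+o(1)}$ captures. The theorem is asymptotic. Its threshold on $N$ depends on $\alpha$, $N_p$ and the geometry, and has not been optimized.

### C. Extension to Successive Pursuit in the Plane

**Corollary 1** (Time to Capture All Evaders). Let the game be played in $\mathbb R^2$ with no target region. Fix $\alpha\in(0,1)$ and the pursuit team with its initial positions. Let $N$ evaders start in a fixed compact set containing no pursuer. Let $T^*$ be the infimum of the times by which the capture of all evaders can be guaranteed. Then, for large $N$,
$$N^{1-1/(2+cf(\alpha))}\le\log T^*\le N^{1-1/(2+Cf(\alpha))}.$$

*Proof:* Let $\gamma$ be attainable. If $n$ evaders remain at time $t$, they are within $C(1+t)$ of $P_1$. Capturing $\mu n^\gamma$ of them multiplies $1+t$ by at most a constant. After $O(N^{1-\gamma})$ repetitions, none remain. Hence $\log T^*=O(N^{1-\gamma})$.

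Now suppose a $\gamma$-round exists. Let $d_0>0$ be a fixed lower bound on the initial pursuer–evader distances, and put $d_j=2^jd_0$. In stage $j$, evaders with a common starting time use Lemma 5 from distance $d_j$ to distance $4d_j$. They then wait until the next multiple of $d_{j+1}$, and are still at distance at least $d_{j+1}$ from all pursuers.

Stage $j$ starts at multiples of $d_j$ not exceeding $L^Cd_j$. It therefore has at most $L^C$ starting times, and loses at most $L^CN^\gamma$ evaders. Some evader survives $j\ge L^{-C}N^{1-\gamma}$ stages. It is then at distance at least $d_j$ from the pursuers, which requires time at least $c2^j$.

The exponents from part (c) of the preceding proof complete the argument. ∎

## VII. Conclusions and Future Work

### A. Conclusions

This paper studied planar RA games with a fixed team of faster pursuers, repeated point captures, and many evaders starting inside the pursuit winning region. The value grows polynomially in the number of evaders, so a single task assignment certifies a vanishing fraction of it. Cooperative evasion keeps the exponent strictly below the value $1/2$ for passive targets. The excess of the reciprocal exponent over 2 has order $f(\alpha)$ for every $\alpha\in(0,1)$ and every fixed team size.

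### B. Future Work

The bounds confine $\log V/\log N$ to an interval, but do not show that it converges. Proving convergence and computing the limit are natural next steps. Other directions include higher dimensions, heterogeneous speeds, and strategies which are effective for moderate $N$.
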